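# A Short Proof of the Two-Rate Bound for SGD with Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Chaudhuri and Sarwate bounded the error of stochastic gradient descent when two data sets with different noise levels are processed in turn, each with its own learning rate. We prove their theorem with two telescoping sums, both obtained from Bernoulli's inequality. The proof needs no burn-in period, no bound on the domain and no estimates of products. It gives an explicit inequality for all sample sizes, lowers the leading constant from 4 to 1, and has remainder $O(T^{-2})$ for all admissible learning rates.

## 1 Introduction

Training data often come from sources that are not equally reliable. One hospital may add more noise than another to protect its patients, and labels from a crowd may be less accurate than labels from experts. Song, Chaudhuri and Sarwate (2014) model each source as a noisy gradient oracle. They run stochastic gradient descent (SGD) with learning rate $c_1/t$ on one source and then $c_2/t$ on the other.

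Their main theorem (Theorem 3 of the arXiv version) bounds the error of this procedure, and both their algorithm for choosing the rates and their regret bounds rest on it. Suppose the objective is $\lambda$-strongly convex, the noise levels are $\Gamma_1$ and $\Gamma_2$, and the first source supplies a fixed fraction $\beta$ of the $T$ samples. Write $k_j=2\lambda c_j$. The theorem says that if $k_1>1$ and $k_2\ne1$, then

$$
\mathbb E\|w_{T+1}-w^*\|^2\le
\frac{4c_1^2\Gamma_1^2}{T}\,\frac{\beta^{k_2-1}}{k_1-1}
+\frac{4c_2^2\Gamma_2^2}{T}\,\frac{1-\beta^{k_2-1}}{k_2-1}
+O\big(T^{-\min(2,k_1)}\big).
\tag{1}
$$

**Main results.** We give a self-contained proof of (1), and answer two questions about it.

*What can be removed from the original proof?* That proof unrolls a recursion from a burn-in index, where it bounds the error by the diameter of the domain. It converts the resulting products into exponentials of harmonic sums. It then estimates three terms asymptotically, with three cases for $c_1$ and four for $c_2$. We instead enlarge the coefficient of the recursion to a ratio of consecutive powers. The recursion then telescopes from the first step, and the initial error is multiplied by zero.

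*Does the shorter proof lose anything?* No. Theorem 1 below implies (1) with a better constant and a remainder that is never of larger order. The same formula covers $k_2=1$, which Song et al. treat separately in their Lemma 4.

Song et al. also prove a result on data order for a quadratic objective. It is independent of (1), and we do not claim to simplify it. Appendix A supplies a hypothesis missing from its statement.

**Related Work.** We know of no other proof of (1) in the literature, but there are three standard ways to solve the underlying recursion for a single source.

Nemirovski et al. (2009) and Rakhlin et al. (2012) verify a bound $Q/t$ by induction. This requires $2\lambda c>1$. Across a change of source it yields the larger of two constants, whereas (1) is a mixture of them.

The method of Chung (1954) subtracts a multiple of $1/t$ and iterates; Jiang et al. (2024, Theorem 2.1 and Lemma 2.4) give non-asymptotic versions. It can be adapted to (1), but it then needs three steps that our proof avoids. One must find a starting index beyond which the coefficients are nonnegative. One must estimate their product from both sides, because the term it multiplies can have either sign. Finally, $k_2=1$ needs its own argument. Tatarenko et al. (2026, Lemma 9) prove a Chung-type lemma using power weights, but it gives only the order of decay.

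The third method is the closest to ours. Lacoste-Julien et al. (2012) and Karimi et al. (2016, Theorem 4) choose special step sizes for which quadratic weights telescope and cancel the initial error. We borrow this idea from them. Our observation is that the two forms of Bernoulli's inequality make it work for all the rates in (1), with enough accuracy to retain the dependence on $\beta$.

## 2 The Model

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, and let $f:\mathcal W\to\mathbb R$ be $\lambda$-strongly convex with minimizer $w^*$. Thus, for $v,w\in\mathcal W$ and every subgradient $g$ of $f$ at $w$ relative to $\mathcal W$,

$$
f(v)\ge f(w)+\langle g,v-w\rangle+\tfrac\lambda2\|v-w\|^2. \tag{2}
$$

The data are accessed through oracles $\mathcal G_1$ and $\mathcal G_2$. Conditionally on the past, the answer $\mathcal G_j(w)$ to a query $w\in\mathcal W$ has mean equal to a subgradient of $f$ at $w$, and expected squared norm at most $\Gamma_j^2$.

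Fix integers $1\le n\le T$, constants $c_1,c_2\ge0$ and a point $w_1\in\mathcal W$. With $\Pi_{\mathcal W}$ denoting Euclidean projection, the algorithm is

$$
w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{c_j}{t}\,\mathcal G_j(w_t)\Big),
\qquad
j=\begin{cases}1,&1\le t\le n,\\ 2,&n<t\le T.\end{cases}
$$

Algorithm 1 of Song et al. is the case where $f$ is an expected regularized loss, $\mathcal W$ is a ball and $w_1=0$. We write

$$
\beta=n/T,\qquad k_j=2\lambda c_j,\qquad b_j=c_j^2\Gamma_j^2,\qquad e_t=\mathbb E\|w_{t+1}-w^*\|^2,
$$

so that $e_t$ is the error after $t$ updates. The following recursion is standard (Nemirovski et al., 2009; Rakhlin et al., 2012).

**Lemma 1.** *If update $t$ uses oracle $j$, then*

$$
e_t\le\Big(1-\frac{k_j}{t}\Big)e_{t-1}+\frac{b_j}{t^2}. \tag{3}
$$

*Proof.* Let $G$ be the answer of the oracle and $g$ its conditional mean. Zero is a subgradient at $w^*$. Adding (2) for $(v,w)=(w^*,w_t)$ and for $(v,w)=(w_t,w^*)$ therefore gives $\langle g,w_t-w^*\rangle\ge\lambda\|w_t-w^*\|^2$. Projection does not increase the distance to $w^*$, so

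$$
\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\frac{2c_j}{t}\langle G,w_t-w^*\rangle+\frac{c_j^2}{t^2}\|G\|^2 .
$$

Take the expectation given the past, and then the full expectation. ∎

## 3 Two learning rates give two telescoping sums

**Theorem 1.** *Suppose $k_1>1$ and $k_2\ge0$. For all $1\le n\le T$,*

$$
\mathbb E\|w_{T+1}-w^*\|^2\le\Big(1+\frac2n\Big)^{k_1+k_2}\,\frac KT,
\qquad
K=\frac{b_1\,\beta^{k_2-1}}{k_1-1}+b_2\int_\beta^1x^{k_2-2}\,dx .
$$

*Proof.* Put $\rho=1+2/n$. On $[0,1]$, the functions $(1-x)^{k_1}$ and $(1+x)^{-k_2}$ are convex, so they lie above their tangents at $0$. At $x=1/t$ this gives Bernoulli's inequalities

$$
1-\frac{k_1}{t}\le\Big(\frac{t-1}{t}\Big)^{k_1},
\qquad
1-\frac{k_2}{t}\le\Big(\frac{t}{t+1}\Big)^{k_2}.
$$

Since $e_{t-1}\ge0$, we may substitute these in (3), whatever the sign of $1-k_j/t$.

*The first data set.* For $1\le t\le n$, the substitution gives

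$$
t^{k_1}e_t-(t-1)^{k_1}e_{t-1}\le b_1t^{k_1-2}.
$$

Sum over $t$. The coefficient of $e_0$ is zero, so

$$
n^{k_1}e_n\le b_1\sum_{t=1}^n t^{k_1-2}\le b_1\int_0^{n+1}s^{k_1-2}\,ds=\frac{b_1(n+1)^{k_1-1}}{k_1-1}.
$$

The middle step holds because the integrand is positive and monotone, so the sum is at most its integral over one of $[0,n]$ and $[1,n+1]$. As $n+1\le\rho n$, we obtain

$$
e_n\le\frac{\rho^{k_1}b_1}{(k_1-1)\,n}. \tag{4}
$$

*The second data set.* For $n<t\le T$, the substitution gives

$$
(t+1)^{k_2}e_t-t^{k_2}e_{t-1}\le b_2\frac{(t+1)^{k_2}}{t^2}\le\rho^{k_2}b_2\int_{t-1}^t s^{k_2-2}\,ds .
$$

The last step holds because every $s\in[t-1,t]$ satisfies $t+1\le s+2\le\rho s$ and $t^{-2}\le s^{-2}$. Sum over $t$, and use $T\le T+1$ and $n+1\le\rho n$ in the two boundary terms:

$$
T^{k_2}e_T\le\rho^{k_2}\Big(n^{k_2}e_n+b_2\int_n^T s^{k_2-2}\,ds\Big). \tag{5}
$$

Insert (4), and substitute $n=\beta T$ and $s=Tx$. This gives $T^{k_2}e_T\le\rho^{k_1+k_2}\,T^{k_2-1}K$, which is the claim. ∎

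**Corollary 1.** *For fixed $\lambda,c_1,c_2,\Gamma_1,\Gamma_2$ and $\beta$ with $k_1>1$,*

$$
\mathbb E\|w_{T+1}-w^*\|^2\le \frac KT+O(T^{-2}).
$$

*In particular, (1) holds.*

*Proof.* The first claim follows from $\big(1+2/(\beta T)\big)^{k_1+k_2}=1+O(1/T)$. For $k_2\ne1$, the integral in $K$ equals $(1-\beta^{k_2-1})/(k_2-1)$. The two leading terms of (1) therefore add up to $4K/T$, and $K\ge0$. ∎

We make three remarks. First, at $k_2=1$ the integral equals $\log(1/\beta)$, which gives the remaining case of Lemma 4 of Song et al.

Second, if the constant 4 is kept, the remainder in (1) can be deleted as soon as $n\ge2(k_1+k_2)$. Indeed, $\rho^{k_1+k_2}\le\exp(1)<4$ in that range.

Third, Algorithm 2 of Song et al. selects the rates and the data order by minimizing $4K/T$. The better constant improves its guarantee and leaves its choices unchanged.

## 4 Conclusion

The two-rate bound follows from one telescoping sum for each data set. The weight $t^{k_1}$ vanishes at zero, which removes the starting point from the analysis. The weight $(t+1)^{k_2}$ works for every $k_2\ge0$, including the small rates that suit very noisy data.

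The derivation of (5) does not depend on how the first $n$ updates were made. It can therefore be applied once for each further data set, which extends the bound to any number of sources processed in sequence.

## Appendix A: Data order at large learning rates

Nothing above depends on this appendix. Theorem 2 of Song et al. concerns a single rate $c/t$ and oracles that return $\lambda w-yx+Z$. The noise vectors $Z$ are independent and have mean zero. There are $N$ noisy samples, with $\mathbb E\|Z\|^2=V_{\mathsf N}^2$, and the others are clean, with $\mathbb E\|Z\|^2=V_{\mathsf C}^2\le V_{\mathsf N}^2$. Let $v_t$ be the iterates obtained from the same start and the same examples with $Z=0$. As in their proof, the updates are not projected.

They state that $\mathbb E\|w_{T+1}-v_{T+1}\|^2$ is minimized by taking the clean samples first if $\lambda c<1$, and the noisy samples first if $\lambda c>1$. The second assertion needs an upper limit on $\lambda c$.

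**Proposition 1.** *Clean samples first is optimal if $0<\lambda c\le1$. Noisy samples first is optimal if $1\le\lambda c\le N+2$.*

*Proof.* We use their weights. Subtracting the two updates and using independence gives

$$
\mathbb E\|w_{T+1}-v_{T+1}\|^2=\sum_{t=1}^T\Delta_t^2\,\mathbb E\|Z_t\|^2,
\qquad
\Delta_t=\frac ct\prod_{i=t+1}^T\Big(1-\frac{\lambda c}{i}\Big).
$$

An order is thus optimal if it gives the $N$ smallest values of $|\Delta_t|$ to the noisy samples. With $p=\lambda c-1$, we have for $s<t$

$$
|\Delta_s|=|\Delta_t|\prod_{i=s}^{t-1}\frac{|i-p|}{i}.
$$

If $p\le0$, every factor is at least 1, which proves the first claim.

For the second claim, take $s\le N<t$, so that $0\le p\le t$. We show that the product is at most 1. If $p\le s$, every factor is at most 1. If $s<p\le t$, the $m$-th closest of the integers $s,\dots,t-1$ to $p$ is within distance $m$ of it. Hence $\prod_{i=s}^{t-1}|i-p|\le(t-s)!\le\prod_{i=s}^{t-1}i$. ∎

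The upper limit cannot be dropped. With one sample of each kind, $\Delta_1=c(1-\lambda c/2)$ and $\Delta_2=c/2$. If $\lambda c>3$ and $V_{\mathsf N}>V_{\mathsf C}$, then $|\Delta_1|>|\Delta_2|$, so taking the noisy sample first is strictly worse.
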